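# Sufficient but Never Necessary: Supervised Oracles for Reward-Directed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A supervised learning oracle is *minimal* for a reinforcement learning (RL) problem if each can be implemented efficiently from the other. Rohatgi and Foster showed that two-context regression is minimal for reward-free exploration in Block MDPs. They left open the standard objective, reward maximization.

We show that reward maximization has no minimal oracle among learning tasks with a bounded number of observations per sample, under relativizing reductions. First, we give an infinite, strictly descending sequence of oracles that all suffice for it. Second, we construct a concept class for which, relative to an oracle, reward maximization takes polynomial time while reward-free exploration and two-context regression take exponential time. Third, we characterize the bounded-context tasks that reward maximization can solve. They are exactly those that reduce to ordinary regression, which is not sufficient for RL.

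## 1 Introduction

Provable algorithms for RL with rich observations hand their hard computations to a supervised learning oracle. That oracle is the algorithm's real computational assumption, and one would like it to be as weak as possible. Golowich, Moitra and Rohatgi [GMR24] asked for a *minimal* oracle: one that suffices for RL and can in turn be implemented by any RL algorithm.

Rohatgi and Foster [RF25] found such an oracle for *reward-free* RL, where the learner must reach every latent state with nearly the largest possible probability. The usual goal, *reward-directed* RL, asks only for one policy with nearly optimal reward. For this goal the question has remained open.

> *Is any supervised learning problem computationally equivalent to maximizing reward?*

We answer no for all well-specified learning problems whose samples contain a bounded number of observations.

### 1.1 Background: Minimal Oracles and the Choice of Objective

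In a Block MDP [DKJ+19], each observation, or *context*, determines a hidden state through an unknown member of a concept class $\Phi$. Write $\mathsf{RL}$ for reward-directed RL in such MDPs with episodic access. *One-context regression* ($\mathsf{Reg}$) predicts a label whose mean depends on the hidden state of one observation. *Two-context regression* ($\mathsf{Reg}_2$) does the same for a pair.

Write $P\preceq Q$ if $P$ reduces to $Q$. Under a mild regularity condition on $\Phi$, it is known that
$$\mathsf{Reg}\ \preceq\ \mathsf{RL}\ \preceq\ \mathsf{Reg}_2\ \equiv\ \text{reward-free RL}.$$
The first reduction, and a lower bound against its converse, appear in [GMR24]. The equivalence is [RF25, Theorems 3.1 and 3.2]. Section 6 of [RF25] asks whether the middle reduction hides a real gap.

### 1.2 Contributions

We define oracles $\mathcal O_2,\mathcal O_3,\dots$ and prove the following picture, where $\prec$ means that there is no converse reduction:
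$$\mathsf{Reg}\ \prec\ \mathsf{RL}\ \prec\ \cdots\ \prec\ \mathcal O_4\ \prec\ \mathcal O_3\ \prec\ \mathcal O_2\ \preceq\ \mathsf{Reg}_2 .$$

**Weaker sufficient oracles (Section 3).** The oracle $\mathcal O_k$ consists of one-context regression and an anomaly detector. The detector only has to notice rare states that tend to occur $k$ at a time. For every fixed $k\ge2$ and every concept class, $\mathcal O_k$ suffices for $\mathsf{RL}$.

**Reward maximization is easier than exploration (Section 4).** We construct a class for which, relative to an oracle, all Block MDPs can be solved in polynomial time. For the same class, two-context regression and reward-free RL with horizon two take exponential time.

**There is no minimal oracle (Section 5).** Our main theorem says that a task with a bounded number of contexts reduces to $\mathsf{RL}$ if and only if it reduces to $\mathsf{Reg}$. This holds for every loss, noise model and promise stated in terms of hidden states and labels. Hence every such oracle that is necessary is insufficient.

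The impossibility results concern relativizing reductions, a class that includes those of [RF25]. They do not cover tasks with unboundedly many contexts, or optimization over arbitrary datasets.

## 2 Preliminaries

A concept class is a set $\Phi$ of maps $\mathcal X\to[S]$, where $\mathcal X\subseteq\{0,1\}^\ell$. An *emission* for $\phi\in\Phi$ is a kernel $O(\cdot\mid s)$ supported on $\phi^{-1}(s)$. Following [RF25], $\Phi$ is *regular* if two of its states each have a single observation, the same under every $\phi$.

### 2.1 Block MDPs and Episodic RL

A $\Phi$-decodable Block MDP has horizon $H$, $A$ actions, a latent initial law $P_1$, latent transitions $P_{h+1}(\cdot\mid s,a)$, and emissions $O_h$ for an unknown $\phi\in\Phi$. At step $h$ the learner sees $x_h\sim O_h(\cdot\mid s_h)$ and plays $a_h$. It then receives a reward in $\{0,1\}$ whose law depends only on $(s_h,a_h)$. Policies are Markov and are given as circuits. We write $d^\pi_h(s)=\Pr^\pi[s_h=s]$.

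The problem $\mathsf{RL}$ is to output an $\epsilon$-optimal policy. *Reward-free RL* is to output a set $\Psi$ of policies such that $\max_{\pi\in\Psi}d_h^\pi(s)\ge\max_\pi d^\pi_h(s)-\epsilon$ for all $h,s$. Every solver may fail with a given probability $\delta$.

### 2.2 Computational Problems

A *$k$-context sample* $(x_1,\dots,x_k,y)$ is generated as follows. Draw $(s,y)$ from a *latent law* $\lambda$ on $[S]^k\times[r]$. Then draw $x_i\sim O_i(\cdot\mid s_i)$ independently, where the $O_i$ are emissions for some $\phi\in\Phi$. The learner knows none of $\lambda,O_i,\phi$. We write $\lambda_i$ for the law of $s_i$.

The problems $\mathsf{Reg}$ and $\mathsf{Reg}_2$ take $k=1$ and $k=2$, with binary $y$. They ask for a predictor of $\mathbb E[y\mid x]$ with mean squared error at most $\epsilon$. These are the definitions of [RF25].

**Definition 2.1 ($k$-context task).** A $k$-context task consists of a partition of $[k]$ into *groups* and an arbitrary rule. For each $r$ and each finitely supported law $\lambda$ on $\mathbb N^k\times[r]$, the rule names a set of *acceptable* laws of $(s,y,o)$, where $o$ has one entry in $[r]$ per group.

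A solver receives $r,\epsilon,\delta$ and i.i.d. samples. For each group it returns a randomized circuit that maps the group's observations to an entry of $o$. With probability $1-\delta$, the law of $(s,y,o)$ on a fresh sample must be within total variation distance $\epsilon$ of an acceptable law.

Both $\mathsf{Reg}$ and $\mathsf{Reg}_2$ are equivalent to such tasks, by discretizing predictions. The definition also covers classification, clustering and hypothesis testing. A promise on $\lambda$, such as noiseless labels, is expressed by accepting every law when the promise fails. A *bounded-context oracle* is a finite collection of tasks, each with a fixed $k$.

### 2.3 Reductions

Let $Z$ be the product of a solver's numerical inputs among $H,A,r,1/\epsilon,1/\delta$. These inputs are passed in unary. A solver is *$(N,C)$-efficient* if its sample size and output size are at most $NZ^C$. We allow algorithms and circuits to query an arbitrary *ambient oracle*, which may for instance evaluate members of $\Phi$.

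**Definition 2.2 (Reduction).** We write $P\preceq Q$ if some algorithm has the following property. For every $C$ there is a $C'$ such that, for every ambient oracle, every $\Phi$, and every $(N,C)$-efficient solver of $Q$ for $\Phi$, the algorithm solves $P$ for $\Phi$ in time $(\ell SNZ)^{C'}$. It is given $\ell,S,N,C$ and access to the solver.

Reductions compose. An oracle $\mathcal O$ is *necessary* if $\mathcal O\preceq\mathsf{RL}$, *sufficient* if $\mathsf{RL}\preceq\mathcal O$, and *minimal* if both hold.

We use the known fact that $\mathsf{Reg}\preceq\mathsf{RL}$ [GMR24, Proposition B.2]. Its proof takes $H=1$, lets the actions form a grid in $[0,1]$, and gives reward $1$ with probability $1-(a-y)^2$.

## 3 Weaker Oracles for Reward-Directed RL

**Definition 3.1 (Burst detection).** Let $k\ge2$ and $\rho=1/r\le1/100$. A tuple $\sigma\in[S]^k$ is a *burst* if
$$\lambda_i(\sigma_i)\le\rho^{10}\ \text{ for all } i,\qquad \Pr[s=\sigma]\ge\rho^{11}.$$
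The task $\mathsf{Burst}_k$ ignores labels and asks for detectors $g_1,\dots,g_k:\mathcal X\to\{0,1\}$. A law is acceptable if its latent marginal is $\lambda$ and:

1. for each $i$, $\Pr[g_i(x_i)=1\text{ and }\lambda_i(s_i)>\rho]\le\rho$;
2. for each burst $\sigma$, $\Pr[g_i(x_i)=1\text{ for some }i\mid s=\sigma]\ge1/2$.

Let $\mathcal O_k=\{\mathsf{Reg},\mathsf{Burst}_k\}$.

**Theorem 3.2.** *For every fixed $k\ge2$, $\mathsf{RL}\preceq\mathcal O_k$.*

**Proposition 3.3.** *$\mathcal O_2\preceq\mathsf{Reg}_2$, and $\mathcal O_{k+1}\preceq\mathcal O_k$ for all $k\ge2$.*

Given a set of policies $\Psi$ and a step $j$, define an exploration strategy $\nu^j$. It draws $\pi\in\Psi$ and $j'\in[j]$ uniformly, follows $\pi$ before step $j'$, and acts uniformly from step $j'$ on. We optimize rewards with PSDP [BKSN03], rolling in to each step $h$ with $\nu^h$. PSDP needs only $\mathsf{Reg}$ (Appendix B.1).

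**Algorithm 1.** Set $\theta=\epsilon/(2SH^2)$ and $\alpha=\theta/(8kS)$. Let $\rho$ be the largest reciprocal of an integer satisfying
$$\rho\le\min\Big\{\frac1{100},\ \frac{(\theta/A)^k}{2H},\ \frac{\alpha^2}{20kS^2H^3}\Big\}.$$
Initialize $\Psi$ with the uniform policy. Run $SH+1$ rounds. In each round, do the following for $j=1,\dots,H-k$.

1. Define a sample $(x_{j+1},\dots,x_{j+k})$. With probability $1/2$, take it from one episode of $\nu^j$. Otherwise take each $x_{j+i}$ from a separate episode of $\nu^{j+i}$.
2. Call $\mathsf{Burst}_k$ on such samples with tolerance $\rho^{11}/4$, obtaining $g_1,\dots,g_k$.
3. For each $i$, run PSDP with reward $g_i(x_{j+i})$.

At the end of each round, add the new policies to $\Psi$. After the last round, run PSDP with the true rewards and return its policy.

**Proof overview.** The optimal policy seldom uses transitions of probability below $\theta$. Random actions follow any other transition with probability at least $\theta/A$. So the coverage of states along an optimal trajectory can fall only gradually. Before it becomes negligible, the trajectory passes through $k$ rare states that are strongly correlated in the learner's own data. These states form a burst, and rewarding its detector leads to a new state. See Appendix B.

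## 4 Separating Reward-Directed from Reward-Free RL

We construct a random class together with an ambient oracle. The oracle reveals a concept to anyone who places successful bets on its values. The bets are priced so that groups of at most $k$ correlated observations give no advantage.

**The class.** Fix integers $n\ge2$ and $1\le k,S\le n$.

- An ordinary observation is a pair $x=(t,u)$, with *type* $t=t(x)\in[k]\times[S]$ and $u\in\{0,1\}^{6n}$.
- A *key* is a pair $K=(q,z)$. Here $z\in\{0,1\}^n$, and $q$ assigns to each type a law $q_t$ on $[S]$ whose entries are positive multiples of $2^{-n}$. There are at most $2^\kappa$ keys, where $\kappa=n(kS^2+1)$.
- The values $\phi_K(t,u)\sim q_t$ are drawn independently for all $K,t,u$.

We add two *special* states with one observation each. The resulting class $\{\phi_K\}$ is regular.

**Tickets.** A *ticket* is a nonempty list of clauses about ordinary observations. Each clause has a price, which depends on the key $K=(q,z)$.

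| Clause | Price |
|---|---|
| $\phi_K(x)\in U$, for a set $U\subseteq[S]$ | $q_{t(x)}(U)$ |
| $\phi_K(x_i)=\sigma_i$ for $i=1,\dots,k+1$, with the $x_i$ distinct | $\max_i q_{t(x_i)}(\sigma_i)^2$ |

Let $M$ be the number of clauses, and let $D$ be the largest number of clauses containing any one observation. The key $K$ *wins* the ticket if
$$\#\{\text{satisfied clauses}\}-\text{total price}\ \ge\ \Lambda\sqrt{MD},\qquad\Lambda=2k\kappa .$$

**The oracle.** The query $\mathsf{Eval}(K,x)$ returns $\phi_K(x)$. The query $\mathsf{Claim}$ takes a ticket of bit length $L$ and returns its winning keys, truncated to the first $L$.

We call the class and oracle together the *world* $\mathcal W(k,S,n)$. A world is *good* if truncation never occurs and each $\phi_K$ takes every value in $[S]$ on every type.

**Theorem 4.1.** *The world is good with probability at least $1-2^{-n}$. There are algorithms that, in every good world:*

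1. *solve $\mathsf{Reg}$ in time $(n/\epsilon\delta)^{O(1)}$;*
2. *solve $\mathsf{Burst}_{k+1}$ in time $(S^knr/\delta)^{O(1)}$.*

*Consequently, for fixed $k$, $\mathsf{RL}$ is solvable in time $\mathrm{poly}(n,H,A,1/\epsilon,1/\delta)$.*

These guarantees hold for all keys and all emissions, including emissions chosen with full knowledge of the world.

**Theorem 4.2.** *Let $\epsilon=1/10$. For each problem below there is a distribution over instances on which every algorithm running in time $2^{n/10}$ succeeds with probability $o(1)$, taken also over the world:*

1. *$\mathsf{Reg}_2$ in $\mathcal W(2,2,n)$;*
2. *reward-free RL in $\mathcal W(2,2,n)$, with $H=A=2$;*
3. *$\mathsf{RL}$ in $\mathcal W(n,3,n)$, with $H=n-1$ and $A=2$.*

Running time here includes writing the output circuits. Combining the two theorems gives the following.

**Corollary 4.3.** *Neither $\mathsf{Reg}_2$ nor reward-free RL reduces to $\mathsf{RL}$. Also, $\mathsf{RL}\not\preceq\mathsf{Reg}$. These statements hold even for reductions that need only work on regular classes.*

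The statement $\mathsf{RL}\not\preceq\mathsf{Reg}$ is a version of the oracle lower bound of [GMR24], and its proof uses their idea of open-loop indistinguishability. We include it because we need it for Definition 2.2.

**Proof overview.** Frequent observations can be memorized. If the remaining observations of some type carry information about a label, then betting according to that label wins. A burst of length $k+1$ either stands out among the types or wins a ticket of long clauses.

Conversely, suppose the data arrive in independent blocks of size $k$, each hidden state having law $q_t$. Then no clause has positive expected profit, so the oracle reveals nothing. See Appendix C.

## 5 There Is No Minimal Oracle

For $k$-context tasks, the worlds of Section 4 offer nothing beyond regression.

**Theorem 5.1.** *Fix a $k$-context task $\mathcal T$. Suppose one algorithm solves $\mathcal T$ in every good world $\mathcal W(k,S,n)$, for all admissible $S$ and $n$, in time $\mathrm{poly}(n,r,1/\epsilon,1/\delta)$. Then $\mathcal T\preceq\mathsf{Reg}$.*

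**Proof overview.** Start from samples for an arbitrary class. Repeated regression assigns each observation a type, so that the label and the other types say almost nothing more about its hidden state. We then replace each observation by its type and a random string. The result is indistinguishable from an instance in $\mathcal W(k,S,n)$ with the same latent law, and on that instance the oracle can be simulated. See Appendix D.

**Theorem 5.2 (Main theorem).**

1. *For every $k$ and every $k$-context task $\mathcal T$, we have $\mathcal T\preceq\mathsf{RL}$ if and only if $\mathcal T\preceq\mathsf{Reg}$.*
2. *No bounded-context oracle is minimal for $\mathsf{RL}$.*
3. *For every $k\ge2$, $\mathsf{RL}\prec\mathcal O_{k+1}\prec\mathcal O_k$.*

*All three statements remain true if reductions need only work on regular classes.*

**Proof.** (1) If $\mathcal T\preceq\mathsf{Reg}$, then $\mathcal T\preceq\mathsf{RL}$ by composition. Conversely, suppose $\mathcal T\preceq\mathsf{RL}$. Run this reduction with the $\mathsf{RL}$ solver of Theorem 4.1, cut off at its time bound on invalid inputs. This solves $\mathcal T$ in polynomial time in every good world $\mathcal W(k,S,n)$, so Theorem 5.1 applies.

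(2) By (1), a minimal oracle $\mathcal O$ would give $\mathsf{RL}\preceq\mathcal O\preceq\mathsf{Reg}$. This contradicts Corollary 4.3.

(3) The reductions come from Theorem 3.2 and Proposition 3.3, and the first is strict by (2). Suppose $\mathcal O_k\preceq\mathcal O_{k+1}$. By Theorem 4.1, $\mathsf{Burst}_k$ is then solvable in polynomial time in every good world $\mathcal W(k,S,n)$. Theorem 5.1 gives $\mathsf{RL}\preceq\mathcal O_k\preceq\mathsf{Reg}$, again a contradiction.

Each hypothetical reduction was applied only to regular classes. ∎

## 6 Discussion and Future Work

**Unboundedly many contexts?** Theorem 5.2 leaves room for a minimal oracle whose samples are whole trajectories. We do not know whether a natural non-interactive one exists.

**Explicit classes?** Our separating class comes with an oracle. An explicit class with the same behavior under a standard cryptographic assumption would also rule out reductions that do not relativize.

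**Resets?** With resets, one-context regression is sufficient [RF25]. We do not know whether reward-directed RL has a minimal oracle in that model.

## References

- [AHKS20] A. Agarwal, M. Henaff, S. Kakade, W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. NeurIPS 2020.
- [BKSN03] J. A. Bagnell, S. Kakade, J. Schneider, A. Ng. Policy search by dynamic programming. NeurIPS 2003.
- [DKJ+19] S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML 2019.
- [GMR23] N. Golowich, A. Moitra, D. Rohatgi. Exploring and learning in sparse linear MDPs without computationally intractable oracles. arXiv:2309.09457.
- [GMR24] N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774.
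- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML 2018.
- [HLLY26] R. Huang, D. Li, Y. Liang, J. Yang. Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242.
- [IR89] R. Impagliazzo, S. Rudich. Limits on the provable consequences of one-way permutations. STOC 1989.
- [KS02] M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- [McD89] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.
- [MFR23] Z. Mhammedi, D. Foster, A. Rakhlin. Representation learning with multi-step inverse kinematics. ICML 2023.
- [MHKL20] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML 2020.
- [RF25] D. Rohatgi, D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.
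- [Sim98] D. Simon. Finding collisions on a one-way street. EUROCRYPT 1998.

## Appendix A: Additional Related Work

**Algorithms.** The episodic algorithms of [MHKL20, MFR23, RF25] learn from pairs of observations. One-context regression was known to suffice under separability of the dynamics [DKJ+19].

Algorithm 1 uses several familiar devices: the explore-or-exploit argument of [KS02], rewards for poorly covered regions [AHKS20], and truncation of rarely reached states [GMR23, RF25]. The new step is that a failure of coverage forces a burst. Proposition 3.3 uses the contrastive construction of [MHKL20]. Lemma D.1 is close in spirit to inductive decoding [DKJ+19] and multicalibration [HKRR18].

**Lower bounds.** The separations in [GMR24, RF25] show that particular oracles are insufficient. Our new separations show that oracles are unnecessary. For low-rank MDPs, [HLLY26] compare oracles through upper bounds on the cost of implementing them. Pairing a random function with an oracle that breaks it in a controlled way is a standard cryptographic method [IR89, Sim98].

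## Appendix B: Proofs from Section 3

Our algorithms make polynomially many oracle calls and empirical estimates. Throughout the appendices, we give each a suitably small failure probability and condition on all of them succeeding.

### B.1 Policy optimization

Fix an optimal deterministic policy $\pi^\star$ that depends only on latent states. Define
$$w_1=P_1,\qquad G_h=\{s:w_h(s)\ge\theta\},\qquad w_{h+1}(s')=\sum_{s\in G_h}w_h(s)\,P_{h+1}(s'\mid s,\pi_h^\star(s)).$$
Thus $w_h(s)$ is the probability that $\pi^\star$ reaches $s$ at step $h$ without having left the sets $G_1,\dots,G_{h-1}$. It leaves these sets at some step with probability at most $HS\theta$. Write $c_h(s)=\Pr^{\nu^h}[s_h=s]$.

PSDP takes nonnegative rewards for steps $1,\dots,m$, with sum at most $1$ and conditional means $u_h(s_h,a_h)$. It works backward from $h=m$. For each action $a$, it rolls in with $\nu^h$, plays $a$, and follows the policy $\hat\pi$ already built for later steps. It draws a Bernoulli label whose mean is the reward collected from step $h$ on, and regresses it on $x_h$. Then $\hat\pi_h$ is chosen greedily from the $A$ predictors.

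The conditional mean of the label is a function $Q_h(s_h,a)$, so each call to $\mathsf{Reg}$ is valid.

**Lemma B.1.** *Suppose $c_h(s)\ge\beta$ for all $h\le m$ and $s\in G_h$, and each regression has error at most $\epsilon_0$. Then $\hat\pi$ has value at least*
$$\sum_{h\le m}\sum_{s\in G_h}w_h(s)\,u_h(s,\pi^\star_h(s))-2H\sqrt{A\epsilon_0/\beta}.$$

**Proof.** Let $V_h(s)\ge0$ be the value of $\hat\pi$ from latent state $s$, and let $\Delta=\sqrt{A\epsilon_0/\beta}$. For $s\in G_h$, the largest error of the $A$ predictors has mean at most $\Delta$ under $O_h(\cdot\mid s)$. Hence $V_h(s)\ge Q_h(s,\pi_h^\star(s))-2\Delta$.

Multiply by $w_h(s)$, sum over $G_h$, and drop successors outside $G_{h+1}$:
$$\sum_{s\in G_h}w_h(s)V_h(s)\ge\sum_{s\in G_h}w_h(s)u_h(s,\pi^\star_h(s))+\sum_{s'\in G_{h+1}}w_{h+1}(s')V_{h+1}(s')-2\Delta .$$
Summing over $h$ proves the lemma. ∎

### B.2 Proof of Theorem 3.2

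At all times $|\Psi|\le3kSH^2$. The definition of $\nu^h$ gives
$$d_h^\pi(s)\le H|\Psi|\,c_h(s)\quad(\pi\in\Psi),\qquad \Pr\nolimits^{\nu^j}[s_h=s]\le H\,c_h(s)\quad(j\le h).\tag{1}$$
The samples in step 1 of Algorithm 1 are valid $k$-context samples. Indeed, $\nu^j$ acts uniformly from step $j$ on, so observations in the window do not influence later states.

Let $\beta=\rho^{11}/H$. Call a round *covering* if $c_h(s)\ge\beta$ for all $h$ and all $s\in G_h$. Call $(h,s)$ *found* if some $\pi\in\Psi$ has $d^\pi_h(s)\ge\alpha$. We show that every round that is not covering finds a new pair.

**There is a burst.** Let $h$ be the first step with a state $\sigma_h\in G_h$ such that $c_h(\sigma_h)<\beta$. Each $w_i$ has total mass at most $1$. So every state of $G_{i+1}$ has a predecessor in $G_i$ from which $\pi^\star$ enters it with probability at least $\theta$. Following predecessors gives a path $\sigma_1,\dots,\sigma_h$.

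Let $j$ be the last index with $c_j(\sigma_j)>\rho^{10}/H$. It exists because $c_1(\sigma_1)\ge\theta$, and $j<h$. For $1\le i\le\min(k,h-j)$,
$$\Pr\nolimits^{\nu^j}[s_{j+1}=\sigma_{j+1},\dots,s_{j+i}=\sigma_{j+i}]\ \ge\ \frac{\rho^{10}}H\Big(\frac\theta A\Big)^k\ \ge\ 2\rho^{11}.$$
By (1), $c_{j+i}(\sigma_{j+i})>\beta$ for these $i$. Therefore $h>j+k$.

Let $\lambda$ be the latent law of the samples for this $j$. By (1), $c_{j+i}/2\le\lambda_i\le Hc_{j+i}$. The choice of $j$ gives $\lambda_i(\sigma_{j+i})\le\rho^{10}$, and the display gives joint probability at least $\rho^{11}$. So $(\sigma_{j+1},\dots,\sigma_{j+k})$ is a burst.

**The burst yields a new pair.** Let $\bar g_i(s)$ be the mean of $g_i$ under $O_{j+i}(\cdot\mid s)$. Allowing for the tolerance, the burst is detected with conditional probability at least $1/4$. So $\bar g_i(\sigma_{j+i})\ge1/(4k)$ for some $i$. For this $i$, condition 1 of Definition 3.1 gives
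$$\sum_s c_{j+i}(s)\,\bar g_i(s)\le2(2\rho+S\rho)\le6S\rho.\tag{2}$$

Regard $g_i(x_{j+i})$ as a reward for step $j+i-1$. All steps before $h$ are covered, so Lemma B.1 applies. Its main term is $\sum_sw_{j+i}(s)\bar g_i(s)\ge\theta/(4k)$. For a small enough inverse-polynomial $\epsilon_0$, PSDP therefore returns $\hat\pi$ with
$$\sum_sd^{\hat\pi}_{j+i}(s)\,\bar g_i(s)\ge\frac{\theta}{8k}=S\alpha .$$
Hence some $s$ has both $d^{\hat\pi}_{j+i}(s)\ge\alpha$ and $\bar g_i(s)\ge\alpha$. By (1) and (2), every $\pi$ already in $\Psi$ satisfies
$$d^\pi_{j+i}(s)\le H\cdot3kSH^2\cdot6S\rho/\alpha<\alpha .$$
So $(j+i,s)$ is newly found.

**Conclusion.** There are only $SH$ pairs, so some round is covering. Since $\Psi$ only grows, the final set has $c_h(s)\ge\beta/(3kSH^2)$ on every $G_h$.

Apply Lemma B.1 to the true rewards divided by $H$. In the original scale, truncation loses at most $H^2S\theta=\epsilon/2$, and $\epsilon_0$ can be chosen so that regression loses at most $\epsilon/2$. All accuracies used are at least $(\epsilon/2kSHA)^{O(k)}$. So the reduction is polynomial for fixed $k$. ∎

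### B.3 Proof of Proposition 3.3

A *candidate* is a pair $(i,B)$, where $B\subseteq\mathcal X$ is given by a circuit. It is a *$b_0$-hint* for a burst $\sigma$ if
$$\Pr[x_i\in B]\ge b_0\qquad\text{and}\qquad\Pr[s_i=\sigma_i\mid x_i\in B]\ge\rho^7 .$$

**Lemma B.2.** *Suppose we are given $m$ candidates that include a $b_0$-hint for every burst. With a solver for $\mathsf{Reg}$, we can then compute acceptable detectors with overhead polynomial in $m,1/b_0,1/\rho,1/\delta$.*

**Proof.** For each candidate, compute an estimate $\hat b$ of $b=\Pr[x_i\in B]$ to within $b_0/4$. Discard the candidate if $\hat b<b_0/2$. All hints survive. Every survivor has $b\ge b_0/4$ and $2b/3\le\hat b\le2b$.

For each survivor, pick $j\ne i$ and regress $\mathbf 1[x_i\in B]$ on $x_j$ with error $b_0^2\rho^{11}/(32m)$. The target is $f(s)=\Pr[x_i\in B\mid s_j=s]$. Flag $x_j$ if the prediction is at least $\hat b\rho^{-3/2}$. Let $g_j$ be the union of all flags at position $j$.

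If $\lambda_j(s)>\rho$, then $f(s)\le b/\rho$. If the candidate is a hint for $\sigma$, then $O_i(B\mid\sigma_i)\ge b\rho^7/\rho^{10}$, and so
$$f(\sigma_j)\ge\frac{\Pr[s=\sigma]\ O_i(B\mid\sigma_i)}{\lambda_j(\sigma_j)}\ge b\rho^{-2}.$$
Both $b/\rho$ and $b\rho^{-2}$ are at distance at least $b$ from the threshold, on opposite sides. By Markov's inequality, the prediction errs by $b$ or more with probability at most $\rho^{11}/(2m)$.

A union bound over candidates gives condition 1. Condition 2 follows because $\lambda_j(\sigma_j)\ge\rho^{11}$. ∎

**Proof of Proposition 3.3.** The first $k$ coordinates of a burst of length $k+1$ form a burst. So we solve $\mathsf{Burst}_{k+1}$ by dropping the last coordinate and setting $g_{k+1}=0$.

Fixing one context reduces $\mathsf{Reg}$ to $\mathsf{Reg}_2$. It remains to produce hints for $\mathsf{Burst}_2$. Apply $\mathsf{Reg}_2$ to an equal mixture of genuine pairs, labeled $1$, and independent pairs, labeled $0$. It returns an estimate $\hat f$ of
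$$f(s,s')=\frac{\lambda(s,s')}{\lambda(s,s')+\lambda_1(s)\lambda_2(s')}.$$

Draw $O(\rho^{-11}\log(S/\delta))$ observations $x$ from the first marginal. They include one with state $\sigma_1$ for every burst $\sigma$. By Markov's inequality, an inverse-polynomial regression error ensures the following for each of them: $\hat f(x,x_2)$ errs by more than $\rho^6$ with probability at most $\rho^{11}/2$ over an independent $x_2$.

Take the candidates $(2,B_x)$, where $B_x=\{x':\hat f(x,x')\ge1-\rho^5\}$. Suppose $\phi(x)=\sigma_1$. Since $1-f(\sigma_1,\sigma_2)\le\rho^9$, we have
$$\Pr[x_2\in B_x,\ s_2=\sigma_2]\ge\rho^{11}/2 .$$
Any $s'$ with $1-f(\sigma_1,s')\le2\rho^5$ satisfies $\lambda_1(\sigma_1)\lambda_2(s')\le3\rho^5\lambda(\sigma_1,s')$. These states therefore have total $\lambda_2$-mass at most $3\rho^5$, so $\Pr[x_2\in B_x]\le4\rho^5$. As $\rho^6/8\ge\rho^7$, the candidate is a $(\rho^{11}/2)$-hint. ∎

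## Appendix C: Proofs from Section 4

### C.1 Winning and losing tickets

**Lemma C.1.** *Fix a ticket and a key $(q,z)$. Suppose the ticket's observations are partitioned into blocks of size at most $k$, values in different blocks are independent, and the value of each $x$ has law $q_{t(x)}$. Then the key wins with probability at most $2^{-3\kappa}$.*

**Proof.** A short clause holds with probability equal to its price. A long clause contains observations from two different blocks, so it holds with probability at most its price.

Let $c_b$ be the number of clauses that meet block $b$. Then $c_b\le kD$ and $\sum_bc_b\le(k+1)M$, so $\sum_bc_b^2\le2k^2MD$. The bounded differences inequality [McD89] bounds the probability of exceeding the mean by $v$ by $\exp(-2v^2/\sum_bc_b^2)$. With $v=\Lambda\sqrt{MD}$, this is at most $e^{-4\kappa^2}\le2^{-3\kappa}$. ∎

We build tickets from i.i.d. samples, each generating at most one clause. The *edge* of such a rule is the expected profit per sample under the true key. The profit is the indicator of the clause minus its price, or zero if no clause is generated.

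**Lemma C.2.** *Suppose each observation occurs in the generated clause with probability at most $\tau'$, and the edge is at least $\gamma\ge4\Lambda\sqrt{\tau'}$. With $\mathrm{poly}(n,1/\tau',\log(1/\delta))$ samples, the true key wins with probability at least $1-\delta$.*

**Proof.** Let $m$ be the number of samples. Hoeffding's inequality and a union bound over $\mathcal X$ give $D\le2\tau'm$ and total profit at least $\gamma m/2$. The winning threshold is at most $\Lambda m\sqrt{2\tau'}<\gamma m/2$. ∎

### C.2 Proof of Theorem 4.1

**Goodness.** Different keys win a fixed ticket independently. By Lemma C.1, truncation occurs for some ticket with probability at most
$$\sum_{L\ge1}2^L\big(2^\kappa\,2^{-3\kappa}\big)^{L+1}\le2^{-2\kappa}.$$
Some $\phi_K$ misses a value on some type with probability at most $2^\kappa kS^2\exp(-2^{5n})$. The sum of these bounds is at most $2^{-n}$.

From now on the world is good, and $K^\star=(q,z)$ is the true key.

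**Heavy and light observations.** Given samples from a law on $\mathcal X$ and a threshold $\tau$, estimate all point masses to within $\tau/4$. Let $W$ contain the special observations and those with estimate at least $\tau/2$. Ordinary members of $W$ have mass at least $\tau/4$, and nonmembers have mass at most $\tau$. Let $L_t$ be the set of nonmembers of type $t$.

**Part 1.** Let $f(s)=\mathbb E[y\mid s]$. Set $\gamma=\epsilon/(4kS^3)$ and $\tau=(\gamma/4\Lambda)^2$. For each type $t$, state $s$ and bit $b$, submit a ticket in which every sample with $x\in L_t$ and $y=b$ generates the clause $\phi_K(x)=s$. Its edge is
$$e_{t,s,b}=\Pr[L_t,\,s,\,y=b]-q_t(s)\Pr[L_t,\,y=b].$$

If some edge is at least $\gamma$, then $\mathsf{Claim}$ returns $K^\star$ by Lemma C.2. Otherwise all $|e_{t,s,b}|\le S\gamma$, because $\sum_se_{t,s,b}=0$. In that case put $m_t=\Pr[y=1\mid L_t]$. Then
$$\Pr[L_t,s]\,\big(f(s)-m_t\big)=(1-m_t)\,e_{t,s,1}-m_t\,e_{t,s,0}.$$
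So predicting $m_t$ on each $L_t$ contributes at most $kS^3\gamma=\epsilon/4$ to the squared error.

Consider the partition into the singletons of $W$ and the sets $L_t$. Consider also, for each returned key $K$, the partition into level sets of $\phi_K$. There are polynomially many partitions, each with polynomially many cells. In either case above, one of them supports a predictor with error at most $\epsilon/4$. Fit cell means for each partition on fresh data, and select among the fits on a holdout sample.

**Part 2.** Set
$$\zeta=\frac{\rho^{11}}{8(k+1)kS},\qquad\gamma=\frac{\zeta\rho^7}4,\qquad\tau=\Big(\frac{\gamma}{4\Lambda(k+1)}\Big)^2 .$$
For each position $i\in[k+1]$, form $W_i$ and the sets $L_{i,t}$. Estimate the mass of each $L_{i,t}$ to within $\zeta/4$, and *keep* it if the estimate is at least $\zeta/2$. Kept sets have mass at least $\zeta/4$, and the others have mass at most $\zeta$.

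Submit two families of tickets.

- **(A)** For each $(i,t,s)$, a sample with $x_i\in L_{i,t}$ generates the clause $\phi_K(x_i)\ne s$.
- **(B)** For each $\sigma\in[S]^{k+1}$, a sample whose observations are distinct and all lie in kept sets generates the long clause for $\sigma$.

Each observation occurs in a clause with probability at most $(k+1)\tau$. So by Lemma C.2, any edge of at least $\gamma$ reveals $K^\star$.

As candidates, take the singletons of each $W_i$, the kept sets, and the level sets of the returned keys. We show that every burst $\sigma$ has a $(\tau/4)$-hint among them.

If some $x\in W_i$ has state $\sigma_i$, then $\{x\}$ is a hint. If a kept set has $\Pr[s_i=\sigma_i\mid L_{i,t}]\ge\rho^7$, then it is a hint. Assume neither occurs. It suffices to show that $K^\star$ is revealed, since one of its level sets is then a hint.

If some kept set $L_{i,t}$ has $q_t(\sigma_i)\ge2\rho^7$, then ticket (A) for $(i,t,\sigma_i)$ has edge at least $\zeta\rho^7/4=\gamma$.

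Otherwise every clause of ticket (B) for $\sigma$ has price at most $4\rho^{14}$. Every observation of state $\sigma_j$ at position $j$ has mass at most $\tau$. By conditional independence, $\Pr[s=\sigma,\ x_i=x_j]\le\tau$ for $i\neq j$. So the edge is at least
$$\rho^{11}-(k+1)kS\zeta-(k+1)^2\tau-4\rho^{14}\ \ge\ \rho^{11}/2\ \ge\ \gamma .$$

Lemma B.2 and Part 1 now solve $\mathsf{Burst}_{k+1}$. The statement about $\mathsf{RL}$ follows from Theorem 3.2. ∎

### C.3 Blind sources

A *source* interacts with a learner and produces pairs $(t,s)$, each a type and a hidden state, along with other visible data such as labels. The pairs come in blocks of size at most $k$, each block being one sample or one episode. The *visible transcript* is everything except the hidden states, and it includes the learner's actions.

Call the source *$q$-blind* if the following holds against every learner that sees only the visible transcript. Conditional on that transcript and the learner's coins, the blocks of hidden states are independent, and each hidden state of type $t$ has law $q_t$.

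We compare three experiments in a random world.

- **Real.** Let $K^\star=(q,z)$ with $z$ uniform. Each pair $(t,s)$ is shown as a uniform observation of type $t$ in $\phi_{K^\star}^{-1}(s)$. The experiment aborts if there is none.
- **Ideal.** Each pair $(t,s)$ is shown as $(t,u)$ with $u$ uniform.
- **Lazy.** This is Ideal, except that $\mathsf{Claim}$ examines only keys previously passed to $\mathsf{Eval}$.

The outcome of an experiment is the learner's view together with the hidden states.

**Lemma C.3.** *Let $T$ bound the number of pairs, the number of queries, and the total number of observations mentioned in queries.*

1. *Run on the same world and coins, Ideal and Lazy agree except with probability $T2^{-n}$.*
2. *For a $q$-blind source, Real and Ideal are within total variation distance $8T^2\,2^{-n}$.*

**Proof.** (1) In Lazy, no value of $\phi_K$ is read before $K$ is passed to $\mathsf{Eval}$. Until then $\phi_K$ is independent of the tickets. By Lemma C.1, some unexamined key wins some ticket with probability at most $T2^\kappa2^{-3\kappa}\le T2^{-n}$.

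(2) In Real, draw the values of $\phi_{K^\star}$ only when they are needed. Produce each observation by rejection sampling from uniform proposals $(t,u)$.

Define a hybrid experiment in which every proposal receives a fresh value from $q_t$, and rejected proposals are forgotten. In the hybrid, a pair $(t,s)$ is shown as $(t,u)$ with $u$ uniform, and we record $\phi_{K^\star}(t,u)=s$.

Real and the hybrid agree unless a proposal repeats an earlier proposal or a queried observation, or a query mentions a rejected proposal. We bound these events in the hybrid. Each pair needs at most $2^n$ proposals in expectation. So there are at most $T2^{2n}$ proposals, except with probability $2^{-n}$. Proposals are uniform, and the rejected ones are independent of the view. A coincidence therefore has probability at most $(T2^{2n}+T)^2\,2^{-6n}\le4T^2\,2^{-2n}$.

Next, run Lazy while keeping the hybrid's record of $\phi_{K^\star}$ on the side. The hybrid and Lazy agree unless one of three events occurs.

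- The learner passes $K^\star$ to $\mathsf{Eval}$. The Lazy view is independent of $z$, so this has probability at most $T2^{-n}$.
- An unexamined key other than $K^\star$ wins a ticket.
- The key $K^\star$ wins a ticket under the side record.

Conditional on the Lazy view, the side record satisfies the hypothesis of Lemma C.1. Shown observations do so by blindness, and all other observations receive fresh independent values. So the last two events together have probability at most $T2^\kappa2^{-3\kappa}$.

Adding these bounds and the bound in (1) proves (2). ∎

### C.4 Proof of Theorem 4.2

In each case the instance is the Real experiment for a blind source. After the algorithm halts, we test each circuit it outputs on $n^2$ fresh samples or episodes. The whole experiment has $T\le\mathrm{poly}(n)\,2^{n/10}$. By Lemma C.3, Real and Ideal are $o(1)$-close.

**(1)** Let every $q_t$ be uniform on $\{1,2\}$. Let $s_1,s_2$ be independent and uniform, with fixed types, and let $y=\mathbf 1[s_1=s_2]$. Each $s_i$ is uniform given $y$, so the source is blind.

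In Real, a successful predictor has test error below $1/5$ with probability $1-o(1)$. In Ideal, each test label is uniform given the past and the prediction, so its expected squared error is at least $1/4$. By Azuma's inequality, the test error is below $1/5$ with probability $o(1)$.

**(2)** Use the same $q$. Let $s_1$ be uniform. One action sets $s_2=s_1$, and the other sets $s_2=3-s_1$. Both states are uniform given the action, so the source is blind.

In Real, a successful output contains a policy that reaches $s_2=1$ with probability at least $9/10$. Its test frequency exceeds $3/4$ with probability $1-o(1)$. In Ideal, the states $s_2$ are independent and uniform. So some output policy has test frequency above $3/4$ with probability at most $2^{n/10}e^{-n^2/8}$.

**(3)** Use type $(h,1)$ at step $h$, actions $\{1,2\}$, and initial law $(\frac14,\frac14,\frac12)$. In state $s\in\{1,2\}$, action $s$ leads to a uniform state in $\{1,2\}$. Every other transition leads to state $3$. The only reward is $1$, received at step $H$ in states $1$ and $2$. The optimal value is $1/2$.

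Under every fixed action sequence, $s_h$ has law
$$q_{(h,1)}=\big(2^{-h-1},\ 2^{-h-1},\ 1-2^{-h}\big).$$
So the source that always reports reward zero is blind. Reporting zero changes nothing before the first episode with $s_H\ne3$.

In Ideal, such an episode occurs with probability at most $T2^{-H}=o(1)$. The same therefore holds in Real. But a successful policy would produce one during testing with probability $1-o(1)$. ∎

## Appendix D: Proof of Theorem 5.1

### D.1 Extracting what regression can see

**Lemma D.1.** *Fix $k$. Given $k$-context samples and a solver for $\mathsf{Reg}$, we can compute circuits $e_1,\dots,e_k:\mathcal X\to[S]$ with overhead polynomial in $S,r,1/\eta,1/\delta$. With probability $1-\delta$, the vector $e=(e_i(x_i))_{i\le k}$ satisfies*
$$\mathbb E\ \mathrm{TV}\big(\mathrm{Law}(s_i\mid e,y),\ \mathrm{Law}(s_i\mid e_i)\big)\le\eta\qquad\text{for all } i.$$

**Proof.** Let $\zeta=\eta/(8S^kr)$, and let $\xi\le\zeta$ be chosen below. Start with constant maps and repeat the following round.

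For each $i$ and each possible value $v$ of $(e_{-i},y)$, regress the indicator of that value on $x_i$. By conditional independence, the target is a function $f_{i,v}(s_i)$, whatever the current maps are. Obtain $\hat f_{i,v}$ with $\mathbb E|\hat f_{i,v}-f_{i,v}|\le\xi$.

Take a grid on $\mathbb R$ of mesh $\zeta$ with a uniformly random shift. For each $i$, each $v$, each value $c$ of $e_i$, and each grid point $\vartheta$, estimate to within $\zeta$ the probabilities of
$$\{e_i=c,\ \hat f_{i,v}\ge\vartheta\}\qquad\text{and}\qquad\{e_i=c,\ \hat f_{i,v}<\vartheta\}.$$
Only grid points in $[0,1]$ need checking. If both estimates are at least $2\zeta$ for some choice, pick one such choice and give its first set a new value of $e_i$. Otherwise stop.

*Termination.* The expected number of grid points between $\hat f_{i,v}(x_i)$ and $f_{i,v}(s_i)$ is at most $\xi/\zeta$. Call a sample *exceptional* if there is such a grid point for some $i,v$ in one of the first $kS$ rounds. By Markov's inequality, an inverse-polynomial $\xi$ makes the exceptional samples have mass less than $\zeta$, with probability $1-\delta/2$.

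On all other samples, $e_i(x_i)$ agrees with the function of $s_i$ obtained by making the same splits with $f$ in place of $\hat f$. Both sides of a split have probability at least $\zeta$, so both contain samples that are not exceptional. Each split therefore properly refines a partition of $[S]$. Hence each $e_i$ takes at most $S$ values, and the procedure stops within $kS$ rounds.

*Accuracy.* At termination, for every $i,v,c,\vartheta$, one of the two sets has probability at most $3\zeta$. So within each cell $\{e_i=c\}$, the value $\hat f_{i,v}$ lies in one grid interval, apart from mass $6\zeta$.

It follows that $f_{i,v}(s_i)$ is within $\xi+\zeta+6S\zeta\le8S\zeta$, in $L^1$, of a function of $e_i$. It is therefore within $16S\zeta$ of $\mathbb E[f_{i,v}(s_i)\mid e_i]=\Pr[v\mid e_i]$. Finally, $\Pr[v\mid s_i,e_i]=f_{i,v}(s_i)$, so the quantity to be bounded equals
$$\frac12\sum_v\mathbb E\,\big|f_{i,v}(s_i)-\Pr[v\mid e_i]\big|\ \le\ 8S^kr\zeta=\eta.\qquad∎$$

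### D.2 The reduction

Let $\mathcal B$ be the assumed algorithm, cut off at its polynomial time bound. Consider an instance of $\mathcal T$ with latent law $\lambda$, for an arbitrary class with $S$ states. Set
$$n=\max\{k,\ S,\ \lceil r/\epsilon\delta\rceil,\ n_0\},$$
where the constant $n_0$ depends only on $\mathcal B$ and $k$.

The triple $(s,y,o)$ takes at most $S^kr^{k+1}$ values. Choose $m=\mathrm{poly}(n)$ so that the empirical law of $m$ independent draws is within $\epsilon$ of the true law with probability $1-\delta$.

The *test experiment* runs $\mathcal B$ and then evaluates its circuits on $m$ fresh samples. It *passes* if the empirical law of $(s,y,o)$ is within $2\epsilon$ of an acceptable law. Let $T=\mathrm{poly}(n)$ bound its resources in the sense of Lemma C.3. We take $n_0$ large enough that every term of the form $\mathrm{poly}(n)2^{-n}$ below is at most $\delta$.

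The reduction proceeds as follows.

1. Compute $e_1,\dots,e_k$ by Lemma D.1, with $\eta=\delta/(kT)$.
2. *Encode* an observation $x_i$ as $((i,e_i(x_i)),u)$, with a fresh uniform $u$.
3. Run $\mathcal B$ on encoded samples, answering its queries as in Lazy. Each value $\phi_K(x)$ is determined by $n$ uniform bits. Take these bits from a $d$-wise independent hash of $(K,x)$, where $d=\mathrm{poly}(n)$ bounds the number of values read in the test experiment.
4. For each circuit returned by $\mathcal B$, output a circuit that encodes its inputs and then evaluates it, using the same hash function. During one evaluation, $\mathsf{Claim}$ examines only the keys passed to $\mathsf{Eval}$ in step 3 or in that evaluation.

The hash can be a random polynomial over a finite field. So the reduction runs in polynomial time, and it does not need to know $\lambda$.

### D.3 Correctness

Fix maps $e_i$ satisfying Lemma D.1, and let $\tilde\lambda$ be the law of $(s,y,e)$. Let $q_{(i,c)}$ be $\mathrm{Law}(s_i\mid e_i=c)$, rounded to positive multiples of $2^{-n}$, and arbitrary if $\Pr[e_i=c]=0$. Rounding costs at most $S^2\,2^{-n}$ in total variation.

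**A real instance.** In a good world with key $K^\star=(q,z)$, define the emission at position $i$ in state $s$ as follows. Draw $c$ from $\mathrm{Law}(e_i\mid s_i=s)$. Then draw a uniform observation of type $(i,c)$ in $\phi_{K^\star}^{-1}(s)$.

With latent law $\lambda$, this is a valid instance of $\mathcal T$, and it has the same acceptable laws as the original instance. It is also the Real experiment for the source that draws i.i.d. from $\tilde\lambda$. By the guarantee of $\mathcal B$, the test experiment passes in Real with probability $1-O(\delta)$.

**Passing to Ideal.** Modify $\tilde\lambda$ as follows. Given $(e,y)$, pass each $s_i$ through a maximal coupling from $\mathrm{Law}(s_i\mid e,y)$ to $q_{(i,e_i)}$. The resulting law $\lambda'$ defines a $q$-blind source, and
$$\mathrm{TV}(\tilde\lambda,\lambda')\le k\big(\eta+S^2\,2^{-n}\big).$$
Replace $\tilde\lambda$ by $\lambda'$, apply Lemma C.3(2), and change back to $\tilde\lambda$. There are at most $T$ samples, so the total cost is $O(\delta)$. Ideal for the source $\tilde\lambda$ shows exactly the encoded samples. Hence the test experiment on encoded samples, in an independent random world, passes with probability $1-O(\delta)$.

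**Removing the oracle.** Apply Lemma C.3(1) to the run of $\mathcal B$ followed by a single circuit evaluation. Take a union bound over the at most $km$ evaluations. Except with probability $kmT2^{-n}$, the restricted $\mathsf{Claim}$ of steps 3 and 4 gives the same answers as the full one.

The experiment now reads at most $d$ values of the functions $\phi_K$. So substituting the hash does not change its law.

We have shown that the reduction's own output passes the test with probability $1-O(\delta)$. Given that output, the $m$ test draws are i.i.d. from its law of $(s,y,o)$. That law is therefore within $3\epsilon$ of an acceptable law with probability $1-O(\delta)$. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎
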